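# Separating Topological from Directional Information along Arbitrary Axes

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based direction calculi compare regions by their projections onto two orthogonal axes. Li and Cohn proved that, in this setting, bipath-consistency separates constraints in the RCC8 subclasses $\widehat{\mathcal H}_8$ and $\mathcal Q_8$ from constraints in the direction calculus DIR49. This paper asks what happens when the two axes are replaced by a *compass*, an arbitrary finite spanning set of axes in $\mathbb R^d$, $d\ge 2$.

We show that a subalgebra of RCC8 containing the basic relations is separated from the analogue of DIR49 if and only if it lies in $\widehat{\mathcal H}_8$ or $\mathcal Q_8$ and every minimal linearly dependent set of axes has three elements. Thus the separation theorem holds for every plane compass, and it fails for the subclass $\mathcal C_8$, a case that Li and Cohn left open. When the condition on the axes fails, checking joint subnetworks of any bounded size does not restore separation.

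We also determine, for every fixed compass, the complexity of satisfying a basic RCC8 network together with a conjunction of basic interval constraints on projections. This problem is polynomial-time Turing equivalent to finding the signs of integer polynomials at finitely many real parameters of the compass. It is in P for algebraic compasses, but undecidable for two orthogonal frames at a noncomputable angle.

## 1 Introduction

Qualitative spatial reasoning describes a scene by finitely many relations between its objects. Each calculus usually covers one aspect of space, so applications need several calculi at once. The resulting *joint satisfaction problem* (JSP) asks whether two networks of constraints, taken from different calculi, have a common solution.

Li and Cohn [14] studied this problem for the topological calculus RCC8 [17] and the Extended Rectangle Algebra (ERA). The latter records Allen's interval relations [2] between the $x$-projections and between the $y$-projections of two regions. Their main result is a *separation theorem*. Suppose the topological constraints belong to $\widehat{\mathcal H}_8$ or $\mathcal Q_8$, and the directional constraints to a coarsening of ERA called DIR49. Then, after the cubic algorithm BIPATH-CONSISTENCY [9] has been applied, the two networks can be solved independently.

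Because ERA is defined on arbitrary regions, its definition makes sense for any set of axes. An eight-point compass rose has four. A description of a town may refer both to true north and to the street grid. A description of a rock formation may refer to north, east, up, and the normal of a tilted layer. We call such a set of axes a *compass*, and ask: *for which compasses does topology separate from direction, and how does the cost of reasoning depend on the compass?*

Once there are more axes than dimensions, the projections of a region are no longer independent, and one cannot argue axis by axis. Nevertheless, both questions have exact answers.

Separation depends only on which sets of axes are linearly dependent. Call a compass *flat* if all its minimal dependent sets have three elements. Every plane compass is flat. In space, a compass is flat exactly when all its axes but one lie in a plane. For subalgebras of RCC8 containing the basic relations, separation holds if and only if the compass is flat and the subalgebra lies in $\widehat{\mathcal H}_8$ or $\mathcal Q_8$ (Theorem 5.4). For the two usual axes, this answers in the negative the question of [14, Section 7.1] whether $\mathcal C_8$ is separable from DIR49.

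Complexity depends on the arithmetic of the compass. For basic topological constraints and conjunctive directional constraints, the JSP of a fixed compass is equivalent to a sign problem for its parameters (Theorem 6.1). This extends the polynomial-time result of Liu, Li and Renz [15] for basic networks from two axes to all algebraic compasses. It also shows that neither separation nor tractability implies the other.

Section 2 introduces the calculi, and Section 3 the geometry of flat compasses. Section 4 describes how the two kinds of relation interact. Section 5 classifies the cases of separation, and Section 6 treats complexity. Sections 7 and 8 discuss related and future work. Two technical proofs are given in appendices.

## 2 Qualitative Calculi

### 2.1 Basic Notions

Fix $d\ge2$. A *region* is a nonempty bounded regular closed subset of $\mathbb R^d$. A calculus is given by a finite partition of the pairs of regions into *basic* relations, and its relations are the unions of these. We write $\top$ for the universal relation and $\alpha^\sim$ for the converse of $\alpha$. The *weak composition* $\alpha\circ_w\beta$ is the smallest relation of the calculus containing $\alpha\circ\beta$.

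A *network* $\{v_i\gamma_{ij}v_j\}_{i,j=1}^n$ assigns a relation to each pair of variables. We assume that $\gamma_{ji}=\gamma_{ij}^\sim$ and that $\gamma_{ii}$ is the basic relation containing the identity. The network is *basic* if all its relations are, and *path-consistent* if $\varnothing\ne\gamma_{ij}\subseteq\gamma_{ik}\circ_w\gamma_{kj}$ for all $i,j,k$. A *refinement* is obtained by shrinking relations. The entrywise union of satisfiable basic networks is satisfiable and path-consistent.

### 2.2 RCC8 Algebra

The basic RCC8 relations are **DC** (disjoint), **EC** (intersecting, with disjoint interiors), **PO** (interiors intersect, and neither region contains the other), **EQ** (equal), **NTPP** (contained in the interior), **TPP** (any other proper inclusion), and the converses of the last two. Put $\mathbf{PP}=\mathbf{TPP}\cup\mathbf{NTPP}$ and $\mathbf P=\mathbf{PP}\cup\mathbf{EQ}$. In this paper a *subalgebra* of RCC8 is a set of relations that contains the basic ones and is closed under converse, intersection and weak composition.

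Renz [18] identified the three maximal tractable subalgebras $\widehat{\mathcal H}_8$, $\mathcal Q_8$ and $\mathcal C_8$. Call $\theta$ *two-sided* if it omits **PO** and meets both $\mathbf{PP}$ and $\mathbf{PP}^\sim$. The first two subalgebras can be described as follows.

- $\theta\in\widehat{\mathcal H}_8$ iff $\theta$ is not two-sided, and neither $\theta$ nor $\theta^\sim$ contains $\mathbf{NTPP}\cup\mathbf{EQ}$ while omitting **TPP**.
- $\theta\in\mathcal Q_8$ iff $\theta$ is not two-sided, and $\theta$ contains **PO** whenever it contains **EQ** and meets $\mathbf{PP}\cup\mathbf{PP}^\sim$.

For a nonempty $\theta$ in either class, let $\hbar(\theta)$ be the first of $\mathbf{DC},\mathbf{EC},\mathbf{PO},\mathbf{TPP},\mathbf{TPP}^\sim$ contained in $\theta$. If there is none, then $\theta$ is basic and we put $\hbar(\theta)=\theta$. The descriptions above give

$$
\begin{aligned}
\hbar(\theta)\ne\mathbf{DC}&\ \Rightarrow\ \theta\cap\mathbf{DC}=\varnothing,\\
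\hbar(\theta)\subseteq\mathbf P&\ \Rightarrow\ \theta\subseteq\mathbf P,\\
\hbar(\theta)=\mathbf{NTPP}&\ \Rightarrow\ \theta=\mathbf{NTPP}.
\end{aligned}\tag{1}
$$

**Lemma 2.1** ([18]). *If $\{v_i\theta_{ij}v_j\}$ is a path-consistent network over $\widehat{\mathcal H}_8$ or over $\mathcal Q_8$, then $\{v_i\hbar(\theta_{ij})v_j\}$ is satisfiable, and hence path-consistent.*

### 2.3 The Direction Calculi of a Compass

**Definition 2.1.** A *compass* is a finite set $D$ of nonzero, pairwise non-proportional linear forms on $\mathbb R^d$ that spans the dual space. Its members are *axes*, and the members of $F=D\cup-D$ are *signed axes*.

For a region $a$ and $f\in F$, put $h_f(a)=\max_{p\in a}f(p)$. The *projection* of $a$ on $f$ is the interval $[-h_{-f}(a),h_f(a)]$. The *minimum bounding polytope* of $a$ is

$$\mathsf{MBP}(a)=\{p: f(p)\le h_f(a)\text{ for all }f\in F\}.$$

The basic interval relations are $\mathsf b$ (before), $\mathsf m$ (meets), $\mathsf o$ (overlaps), $\mathsf s$ (starts), $\mathsf d$ (during), $\mathsf f$ (finishes), their converses $\mathsf{bi},\dots,\mathsf{fi}$, and $\mathsf{eq}$.

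**Definition 2.2.** The basic relations of $\mathrm{ERA}_D$ are the nonempty relations obtained by prescribing a basic interval relation between the projections on each axis. Those of $\mathrm{DIR}_D$ are obtained in the same way from the seven relations $\mathsf b$, $\mathsf m\cup\mathsf o$, $\mathsf s\cup\mathsf f\cup\mathsf d$, their converses, and $\mathsf{eq}$.

For $D=\{x,y\}$ these are ERA and DIR49. We write $\lambda^D$ for the relation that prescribes $\lambda$ on every axis. Multiplying an axis by a nonzero real at most renames the relations of either calculus.

### 2.4 Separation

A *joint network* $\mathcal N_{top}\uplus\mathcal N_{dir}$ consists of an RCC8 network $\{v_i\theta_{ij}v_j\}$ and an $\mathrm{ERA}_D$ network $\{v_i\delta_{ij}v_j\}$ on the same variables. Let $\mathrm{RCC}(\delta)$ be the smallest RCC8 relation containing $\delta$, and define $\mathrm{ERA}_D(\theta)$ likewise. Following [14], the joint network is *bi-closed* if $\theta_{ij}\subseteq\mathrm{RCC}(\delta_{ij})$ and $\delta_{ij}\subseteq\mathrm{ERA}_D(\theta_{ij})$ for all $i,j$. It is *bipath-consistent* if, in addition, both components are path-consistent.

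BIPATH-CONSISTENCY enforces these inclusions by repeated intersection, and fails if a relation becomes empty. Its rules preserve solutions and are monotone. Hence every bipath-consistent refinement of the input also refines the output.

**Definition 2.3.** A subalgebra $\mathcal A$ of RCC8 is *separable* from $\mathrm{DIR}_D$ if a joint network over $\mathcal A$ and $\mathrm{DIR}_D$ is satisfiable whenever BIPATH-CONSISTENCY succeeds on it and the two components of the output are independently satisfiable.

To disprove separability, it therefore suffices to give an unsatisfiable joint network that has a bipath-consistent refinement with satisfiable components.

## 3 Flat Compasses

**Definition 3.1.** A *circuit* of $D$ is a minimal linearly dependent subset. The compass is *flat* if it has no circuit with more than three elements.

The two lemmas of this section are elementary convex geometry; see Section 7 for their background.

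**Lemma 3.1.** *Let $D$ be flat. If the projections of regions $a,b$ have intersecting interiors on every axis, then $\mathsf{MBP}(a)$ and $\mathsf{MBP}(b)$ have intersecting interiors.*

*Proof.* Call a two-dimensional space of forms *rich* if it contains at least three axes. Two rich spaces cannot share an axis, since two further axes from each would form a circuit of size four. Partition $D$ into the sets of axes of the rich spaces and the remaining singletons. Every circuit lies in one part, so the spans of the parts form a direct sum. Hence $\mathbb R^d$ is a product of lines and planes, each axis depends on one factor, and bounding polytopes are products of intervals and polygons.

It remains to consider polygons $P,Q$ in one plane factor. If their interiors are disjoint, then $0$ is not interior to $P-Q$. Some outer edge normal $f$ of $P-Q$ then satisfies $\max_Pf\le\min_Qf$. Every edge normal of $P-Q$ is an edge normal of $P$ or of $-Q$, so we may take $f\in F$. This contradicts the hypothesis. □

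The decomposition also gives the description of flat compasses in $\mathbb R^3$ stated in the introduction.

**Lemma 3.2.** *If $D$ is not flat, there are two linearly independent sets $A,B\subseteq F$ and a form $w\ne0$ such that*

1. *$w$ is a positive combination of $A$, and also of $B$;*
2. *$\operatorname{span}A\cap\operatorname{span}B=\mathbb Rw$;*
3. *$w$ is not proportional to an axis.*

*Proof.* A circuit has a unique linear dependency up to scale. Splitting it into two nonempty parts and adjusting signs therefore gives $A,B,w$ with properties 1 and 2. Suppose that every $w$ obtained in this way is proportional to an axis. We identify proportional forms.

If $f_1+\dots+f_c=0$ is a circuit with $c\ge5$, then $f_1+f_2,f_3,\dots,f_c$ is a circuit of size $c-1$. So there is a circuit of size four, which we write as $f_1+f_2+f_3=s$. By our supposition the forms $f_i'=(s-f_i)/2$ are axes, and $f_1'+f_2'+f_3'=s$ is again a circuit. Repeating this step, we find that

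$$s/3+(-1/2)^n(f_1-s/3)$$

is an axis for every $n$. These forms are pairwise non-proportional, but $D$ is finite. □

## 4 Interaction between Topological and Directional Relations

The directional relations among regions $a_i$ depend only on the numbers $h_f(a_i)$. We now determine which numbers can occur in a solution of a basic RCC8 network. For such a network, write $i\preceq j$ if $\theta_{ij}\subseteq\mathbf P$, and $i\ll j$ if $\theta_{ij}=\mathbf{NTPP}$.

**Theorem 4.1.** *Let $\mathcal N_{top}$ be a path-consistent basic RCC8 network. Given reals $h_{i,f}$, put $M_i=\{p:f(p)\le h_{i,f}\text{ for all }f\in F\}$. Then $\mathcal N_{top}$ has a solution with $h_f(a_i)=h_{i,f}$ for all $i,f$ if and only if the following hold.*

- **(R1)** *For every $f$, we have $h_{i,f}\le h_{j,f}$ if $i\preceq j$, and $h_{i,f}<h_{j,f}$ if $i\ll j$.*
- **(R2)** *$M_i^\circ\cap M_j^\circ\neq\varnothing$ if $i=j$ or $\theta_{ij}=\mathbf{PO}$.*
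- **(R3)** *One can choose points $p_{i,f}\in M_i$ with $f(p_{i,f})=h_{i,f}$, said to be owned by $i$, and for each **EC** pair a point $p_{ij}\in M_i\cap M_j$, owned by $i$ and $j$, so that points owned by **DC**-related variables are distinct.*

*Proof.* See Appendix A. □

Call a region $a$ *full* if, for every $f\in F$, the face of $\mathsf{MBP}(a)$ on which $f$ is maximal is infinite. Every signed axis defines a facet of the polytope

$$Z=\{p:f(p)\le\|f\|\text{ for all }f\in F\},$$

which bounds the unit ball. Since $d\ge2$, all balls are full.

**Corollary 4.1.** *Let $\mathcal N_{top}$ be as above, and let $c_1,\dots,c_n$ be full regions whose numbers $h_f(c_i)$ satisfy (R1). Suppose $\mathsf{MBP}(c_i)$ and $\mathsf{MBP}(c_j)$ have intersecting interiors whenever $\theta_{ij}\ne\mathbf{DC}$. Then $\mathcal N_{top}$ has a solution with the same projections as the $c_i$.*

*Proof.* Each point required by (R3) ranges over an infinite set, so all can be chosen distinct. □

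**Corollary 4.2.** *Let $\delta$ be an $\mathrm{ERA}_D$ relation. If $\mathrm{RCC}(\delta)$ meets $\mathbf P\cup\mathbf P^\sim$, it contains **PO**. If it contains **NTPP**, it contains **TPP**. In particular, $\mathrm{RCC}(\delta)\in\widehat{\mathcal H}_8\cap\mathcal Q_8$.*

*Proof.* Suppose $a\subseteq b$. The numbers $h_f(a),h_f(b)$ satisfy (R1)–(R3) both for $\{v_1\mathbf{PO}v_2\}$ and for $\{v_1\mathbf{TPP}v_2\}$. Apply this to $\delta$ and $\delta^\sim$, and use the descriptions in Section 2.2. □

## 5 Separating Topological from Directional Constraints

### 5.1 Separation for Flat Compasses

Li and Cohn remove coincidences of endpoints by a map $\tau$. It sends $\mathsf m$ to $\mathsf o$, sends $\mathsf s$ and $\mathsf f$ to $\mathsf d$, acts likewise on their converses, and fixes the other basic relations. They apply it to each axis separately. For dependent axes we need an operation on regions that performs $\tau$ on all axes at once.

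**Lemma 5.1.** *Let $b_1,\dots,b_n$ be regions with convex hulls $K_1,\dots,K_n$, and form the Minkowski sums*

$$c_i=K_i+\varepsilon(K_i-K_i)+\varepsilon Z .$$

*For small $\varepsilon>0$, the $c_i$ are full. Moreover, if $b_i,b_j$ have basic interval relation $\lambda$ on an axis, then $c_i,c_j$ have relation $\tau(\lambda)$ on it.*

*Proof.* The face of $c_i$ on which $f$ is maximal contains a translate of a facet of $\varepsilon Z$, so $c_i$ is full. We have

$$h_f(c_i)=h_f(b_i)+\varepsilon\big(h_f(b_i)+h_{-f}(b_i)+\|f\|\big).\tag{2}$$

Thus a projection of length $\ell$ grows at each end by $\varepsilon(\ell+\|f\|)$. For small $\varepsilon$, all strict inequalities between endpoints persist. Equal intervals stay equal, and intervals that meet come to overlap. If one interval starts or finishes another, it is shorter and grows less, so it ends up strictly inside. □

**Theorem 5.1.** *If $D$ is flat, then $\widehat{\mathcal H}_8$ and $\mathcal Q_8$ are separable from $\mathrm{DIR}_D$.*

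*Proof.* Let $\{v_i\theta'_{ij}v_j\}\uplus\mathcal N'_{dir}$ be the output of BIPATH-CONSISTENCY on $\mathcal N_{top}\uplus\mathcal N_{dir}$, and let $\{b_i\}$ solve $\mathcal N'_{dir}$. By Corollary 4.2, the $\theta'_{ij}$ remain in the class, $\widehat{\mathcal H}_8$ or $\mathcal Q_8$, that contains the input. By Lemma 2.1, $\mathcal N^*_{top}=\{v_i\hbar(\theta'_{ij})v_j\}$ is a path-consistent basic refinement of $\mathcal N_{top}$.

Since the output is bi-closed, $(b_i,b_j)$ has the same interval relations as some pair of regions in $\theta'_{ij}$. By (1), the numbers $h_f(b_i)$ therefore satisfy (R1) for $\mathcal N^*_{top}$. Also, the projections of $b_i$ and $b_j$ intersect on every axis whenever $\hbar(\theta'_{ij})\ne\mathbf{DC}$.

Pass to the regions $c_i$ of Lemma 5.1. By (2), condition (R1) persists, and projections that intersected now have intersecting interiors. Lemma 3.1 and Corollary 4.1 give a solution of $\mathcal N^*_{top}$ with the projections of the $c_i$. The map $\tau$ keeps each basic interval relation within the same one of the seven relations of Definition 2.2. So this solution satisfies $\mathcal N_{dir}$ as well. □

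### 5.2 Beyond Flat Compasses

For a flat compass, it is enough to compare the two networks one pair of variables at a time. For any other compass no bounded number of variables is enough, even when both networks are basic.

**Theorem 5.2.** *Suppose $D$ is not flat, and let $k\ge2$. There are a basic RCC8 network $\mathcal N_{top}$ and a basic $\mathrm{ERA}_D$ network $\mathcal N_{dir}$ on $3k$ variables such that:*

1. *$\mathcal N_{top}$ relates $k$ disjoint pairs by **PO** and all other pairs of distinct variables by **DC**. Between distinct variables, $\mathcal N_{dir}$ uses only $\mathsf b,\mathsf o,\mathsf d$ and their converses.*
2. *The joint network becomes satisfiable when any one **PO** is replaced by **DC**.*
3. *The joint network is unsatisfiable, even if each directional constraint is relaxed to the basic $\mathrm{DIR}_D$ relation containing it.*

*In particular, both components, and all joint subnetworks with fewer than $2k$ variables, are satisfiable.*

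*Proof.* The variables are $x_i,y_i,z_i$, with indices modulo $k$, and the **PO** pairs are $(x_i,y_i)$. Take $A,B,w$ from Lemma 3.2 and consider the nonempty open cones

$$C_A=\{p:f(p)<0\text{ for all }f\in A\},\qquad C_B=\{p:g(p)>0\text{ for all }g\in B\}.$$

*Reference points.* No axis vanishes on $\ker w$. Choose $\zeta_1,\dots,\zeta_k\in\ker w$ with distinct values on every axis. By property 2 of Lemma 3.2, the common kernel of $A$ and the common kernel of $B$ together span $\ker w$. Hence there are points $\xi_i$ with

$$f(\xi_i)=f(\zeta_{i+1})\quad(f\in A),\qquad g(\xi_i)=g(\zeta_i)\quad(g\in B).$$

These equations show that the $2k$ points $\zeta_i,\xi_i$ are distinct.

By Farkas' lemma, a signed axis $u\notin\operatorname{cone}A$ is unbounded above on $C_A$. For each such $u$, choose a point of $\zeta_{i+1}+C_A$ at which $u$ exceeds all $u(\zeta_j)$ and $u(\xi_j)$. Let $X_i$ be the set of these points. Define $Y_i\subset\zeta_i+C_B$ in the same way, using the signed axes outside $-\operatorname{cone}B$. Both sets are nonempty, and we call their members *far points*. Each is chosen from an open set, so we may assume that the far points and the $\zeta_j$ have pairwise distinct values on every axis.

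*The configurations.* Fix $n_A\in C_A$ and $n_B\in C_B$. They are distinct, because $w(n_A)<0<w(n_B)$. Given an index $l$ and a small $\eta>0$, put $t_{l+j}=j\eta(n_B-n_A)$ for $1\le j\le k$, and

$$p_i=\xi_i+t_{i+1}+\eta n_A,\qquad q_i=\xi_i+t_i+\eta n_B .$$

Then $p_i=q_i$ exactly when $i\ne l$. Take closed balls of a common radius much smaller than $\eta$. Let $x_i$ be the union of the balls centred at $X_i\cup\{p_i\}$, let $y_i$ be the union of those centred at $Y_i\cup\{q_i\}$, and let $z_i$ be the ball centred at $\zeta_i+t_i$. This configuration satisfies $\mathcal N_{top}$, except that $x_l\mathbf{DC}y_l$.

We claim that its directional relations do not depend on $l$. Let $u\in F$.

- If $u\notin\operatorname{cone}A$, then $h_u(x_i)$ is attained on the ball around a far point, and this point does not depend on $l$.
- If $u\in\operatorname{cone}A$, then $u<0$ on $C_A$, and $h_u(x_i)$ is attained on the ball around $p_i$. Since $u(p_i)=u(\zeta_{i+1}+t_{i+1})+\eta u(n_A)$, this endpoint lies just below the $u$-projection of $z_{i+1}$.

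The same holds for $y_i$, with $-\operatorname{cone}B$, $q_i$ and $z_i$ in place of $\operatorname{cone}A$, $p_i$ and $z_{i+1}$. Neither cone contains a line, and no axis lies in both spans. So on each axis at most one endpoint lies near the projection of $z_j$, apart from its own two, and that endpoint is on a side independent of $l$. All remaining endpoints lie near distinct values of far points. Thus all endpoints are distinct and their order is independent of $l$.

Let $\mathcal N_{dir}$ be the common network of these configurations. Items 1 and 2 follow.

*Unsatisfiability.* Even after relaxation, $\mathcal N_{dir}$ says that $x_i$ is before $z_{i+1}$ along every $f\in A$, and that $z_i$ is before $y_i$ along every $g\in B$. In a joint solution, choose $s_i\in z_i$ and $r_i\in x_i\cap y_i$. Property 1 of Lemma 3.2 gives

$$w(s_i)<w(r_i)<w(s_{i+1})$$

for every $i$ modulo $k$, which is impossible. □

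### 5.3 Beyond $\widehat{\mathcal H}_8$ and $\mathcal Q_8$

**Lemma 5.2.** *A subalgebra $\mathcal A$ contained in neither $\widehat{\mathcal H}_8$ nor $\mathcal Q_8$ contains a relation $\rho$ such that either*

- *(a) $\rho$ is two-sided and $\rho\subseteq\mathbf P\cup\mathbf P^\sim$; or*
- *(b) $\rho=\mathbf{NTPP}\cup\mathbf{EQ}$.*

*Proof.* The relation $\mathbf O=\mathbf{NTPP}^\sim\circ_w\mathbf{NTPP}=\mathbf{PO}\cup\mathbf P\cup\mathbf P^\sim$ is in $\mathcal A$. If $\mathcal A$ contains a two-sided relation, intersecting it with $\mathbf O$ gives (a).

Otherwise take $\theta\in\mathcal A\setminus\mathcal Q_8$. Up to converse, $\sigma=\theta\cap\mathbf O$ lies in $\mathbf P$, contains **EQ** and meets **PP**. Hence $\mathbf{NTPP}\cup\mathbf{EQ}\subseteq\sigma\circ_w\sigma\subseteq\mathbf P$. Intersecting $\sigma\circ_w\sigma$ with a member of $\mathcal A\setminus\widehat{\mathcal H}_8$, or with its converse, gives (b). □

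**Theorem 5.3.** *Let $D$ be any compass. A subalgebra contained in neither $\widehat{\mathcal H}_8$ nor $\mathcal Q_8$ is not separable from $\mathrm{DIR}_D$.*

*Proof.* We construct three inclusions of which topology allows at most one, while direction demands at least two.

Take $\rho$ from Lemma 5.2, and put $\iota=(\mathsf s\cup\mathsf f\cup\mathsf d)^D$. Let $\gamma=\iota^\sim$ in case (a) and $\gamma=\mathsf{eq}^D$ in case (b). In both cases

$$(x,y)\in\rho\cap\gamma\ \Rightarrow\ y\subseteq x.\tag{3}$$

Fix an axis $e$. The twelve variables are $x_i,y_i,u_{ij}$ for distinct $i,j\in\{1,2,3\}$. Let $\sigma_{ij}$ be the relation "$\mathsf b$ on $e$" if $i<j$, and "$\mathsf{bi}$ on $e$" if $i>j$.

The topological constraints are $x_i\,\rho\,y_i$, $x_i\mathbf{DC}x_j$ and $y_i\mathbf{PO}y_j$. The directional constraints are

$$x_i\,(\iota\cup\gamma)\,y_i,\qquad u_{ij}\,(\mathsf{eq}^D\cup\sigma_{ij})\,y_i,\qquad u_{ij}\,(\gamma^\sim\cup\sigma_{ij})\,x_i,$$

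together with the requirements that the $e$-projections of $y_i,y_j$ intersect and that those of $u_{ij},u_{ji}$ intersect. All other constraints are $\top$, which lies in every subalgebra.

*The joint network is unsatisfiable.* Suppose $x_i\,\iota\,y_i$. If $u_{ij}\,\mathsf{eq}^D\,y_i$, then $u_{ij}\,\iota^\sim x_i$, contrary to the third directional constraint. So $u_{ij}\,\sigma_{ij}\,y_i$. If $\iota$ held for two indices $i<j$, then on $e$ the region $u_{ij}$ would be before $y_i$, and $u_{ji}$ after $y_j$. As the projections of $y_i$ and $y_j$ intersect, $u_{ij}$ would be before $u_{ji}$, which is forbidden. Hence $\gamma$ holds for two indices $i,j$. By (3), $y_i\subseteq x_i$ and $y_j\subseteq x_j$. This contradicts $y_i\mathbf{PO}y_j$ and $x_i\mathbf{DC}x_j$.

*Three topological solutions.* Choose basic relations $\alpha,\beta\subseteq\rho$ with $\alpha\subseteq\mathbf{PP}$, where $\beta\subseteq\mathbf{PP}^\sim$ in case (a) and $\beta=\mathbf{EQ}$ in case (b). Let the $y_i$ be unit balls centred at the vertices of an equilateral triangle of side 1. For $k\in\{1,2,3\}$, let $x_k$ be a ball equal to or slightly larger than $y_k$, with $x_k\,\beta\,y_k$. For $i\ne k$, let $x_i$ be a small ball with $x_i\,\alpha\,y_i$ that avoids $x_k$ and the other $y_j$. Let the $u_{ij}$ be disjoint distant balls. Write $\mathcal N'_{top}$ for the union of the three resulting basic networks.

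*Three directional solutions.* For $k\in\{1,2,3\}$, let all $x_i,y_i$ be balls centred at the origin. Give $x_k$ radius 1 and $y_k$ radius 2. For $i\neq k$, give $y_i$ radius 6, give $x_i$ radius 7 in case (a) and 6 in case (b), and put $u_{ij}=y_i$. Let $u_{kj}$ be a unit ball centred at distance 4 from the origin on the line normal to $\ker e$, on the side required by $\sigma_{kj}$. Each of these configurations satisfies all directional constraints. Write $\mathcal N'_{dir}$ for the union of their three basic networks.

The networks $\mathcal N'_{top}$ and $\mathcal N'_{dir}$ are satisfiable and path-consistent, and they refine the input. It remains to check bi-closure.

On $(x_i,y_i)$ the topological relation is $\alpha\cup\beta$. The directional relation is $\mathsf d^D\cup\mathsf{di}^D$ in case (a) and $\mathsf d^D\cup\mathsf{eq}^D$ in case (b). By Corollary 4.2, $\alpha$ meets the first term and $\beta$ the second.

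On every other pair the topological relation lies in $\mathbf{DC}\cup\mathbf{PO}$, and **PO** occurs only among the $x_i$ and $y_j$. By Corollary 4.1, any two balls have the same projections as some **DC** pair, and any two concentric balls have the same projections as some **PO** pair. So $\mathcal N'_{top}\uplus\mathcal N'_{dir}$ is bi-closed. □

**Corollary 5.1.** *$\mathcal C_8$ is not separable from DIR49.*

### 5.4 The Classification

**Theorem 5.4.** *Let $D$ be a compass in $\mathbb R^d$, $d\ge2$, and let $\mathcal A$ be a subalgebra of RCC8 containing the basic relations. Then $\mathcal A$ is separable from $\mathrm{DIR}_D$ if and only if $D$ is flat and $\mathcal A$ is contained in $\widehat{\mathcal H}_8$ or in $\mathcal Q_8$.*

*Proof.* Theorem 5.1 gives sufficiency, and Theorem 5.3 gives the condition on $\mathcal A$. If $D$ is not flat, take the relaxed joint network of Theorem 5.2 with $k=2$. It is unsatisfiable, and the unrelaxed one is a bipath-consistent refinement of it with satisfiable components. □

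## 6 The Complexity of a Compass

A directional network is *conjunctive* if, for each pair of variables and each axis, it prescribes either one basic interval relation or nothing. For a fixed compass $D$, let $\mathrm{JSP}_0(D)$ be the joint satisfaction problem for a basic RCC8 network and a conjunctive directional network.

### 6.1 Parameters

Choose a basis $e_1,\dots,e_d$ among the axes, and write each other axis as $f=\sum_i a_{fi}e_i$. Let $\Gamma$ be the bipartite graph on $D$ that joins $f$ to $e_i$ when $a_{fi}\ne0$. By rescaling the axes, we may assume that $a_{fi}=1$ on the edges of a spanning forest of $\Gamma$. The *parameters* of a component of $\Gamma$ are the coefficients on its edges.

**Definition 6.1.** $\mathrm{SIGN}(D)$ is the following problem. Given a component of $\Gamma$ and an integer polynomial $g$, find the sign of $g$ at the parameters of that component. Coefficients are written in binary and exponents in unary.

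**Theorem 6.1.** *For every fixed compass $D$, the problems $\mathrm{JSP}_0(D)$ and $\mathrm{SIGN}(D)$ are polynomial-time Turing equivalent.*

The two reductions are Lemmas 6.1 and 6.3.

### 6.2 The Lower Bound

**Lemma 6.1.** *$\mathrm{SIGN}(D)$ reduces to $\mathrm{JSP}_0(D)$, using only the relations **DC**, $\mathsf b$ and $\mathsf{bi}$.*

*Proof.* Consider systems of constraints $f(p)<f(q)$ between points. Read each as "$\mathsf b$ on $f$", and declare distinct variables **DC**. This preserves satisfiability. In one direction, pick a point from each region. In the other, perturb the points to be distinct and replace them by small balls. So we may work with points.

Fix a component with parameters $\lambda$. We may assume that it has an edge, as otherwise $g$ is constant. Take one variable $o$ as the origin. A *register* on an axis $f$ of this component is a variable $v$ of which only the value $f(v)$ is used. The variable $o$ supplies the value $0$ on every axis.

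Let $r$ be the value of a register on a non-basis axis $f$, and let $r_i$ be the value of a register on $e_i$ for each $i$ with $a_{fi}\ne0$. Each of the inequalities

$$r>\sum_ia_{fi}r_i,\qquad r<\sum_ia_{fi}r_i\tag{4}$$

can be expressed with one new point. Indeed, the first holds iff some $p$ satisfies $f(p)<r$ and $a_{fi}e_i(p)>a_{fi}r_i$ for all these $i$. The second is symmetric.

Setting all but one $r_i$ to zero, we can compare registers across a forest edge. Chains of such comparisons express $r>r'$ for registers on any two axes of the component. Hence (4) is expressible wherever the registers lie: replace each by a new register on the required axis, bounding it from the appropriate side. In particular, $r>ar'$ and $r<ar'$ are expressible for every parameter $a$.

A non-basis axis has at least two nonzero coefficients $a,a'$. Since

$$r>r'+r''\iff\exists s,s'\ \big(r>as+a's',\ as>r',\ a's'>r''\big),$$

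and similarly with the inequalities reversed, sums can be bounded from both sides. Comparing $r+r'$ with $0$ does the same for negation.

Given $g$, write a straight-line program of polynomial length that computes $g(\lambda)t$ from $t$ by additions, negations and multiplications by parameters. Binary coefficients are handled by doubling. Give each value in the program a lower and an upper register, and constrain them by the rules of interval arithmetic with strict inequalities. In any solution these registers enclose the exact value, and they can be chosen arbitrarily close to it. Finally, require $t$ and the lower register of the output to be positive. The resulting system is satisfiable iff $g(\lambda)>0$. Testing $g$ and $-g$ gives the sign. □

### 6.3 The Upper Bound

Theorem 4.1 reduces the problem to linear programming. The difficulty is that the parameters are arbitrary reals, so no polynomial number of their digits need suffice. The next lemma deals with this.

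**Lemma 6.2.** *Fix $\lambda\in\mathbb R^m$, and suppose an oracle gives the signs of integer polynomials at $\lambda$. Then one can decide in polynomial time whether a homogeneous system of weak and strict linear inequalities, with coefficients in $\{0,\pm1,\pm\lambda_1,\dots,\pm\lambda_m\}$, has a solution.*

*Proof.* See Appendix B. □

**Lemma 6.3.** *$\mathrm{JSP}_0(D)$ reduces to $\mathrm{SIGN}(D)$.*

*Proof.* Reject unless $\mathcal N_{top}$ is path-consistent. Introduce unknowns for the numbers $h_{i,f}$, and for the coordinates $e_1,\dots,e_d$ of points witnessing (R2) and (R3). By Theorem 4.1, joint satisfiability is expressed by a homogeneous system of weak and strict linear inequalities, together with polynomially many conditions $p\ne p'$.

Let $C$ be the convex solution set of the inequalities. A nonempty convex set covered by finitely many subspaces lies in one of them. So it suffices to test that $C\ne\varnothing$, and to test each condition $p\ne p'$ separately. For the latter, add in turn each of the $2d$ inequalities $\pm(e_i(p)-e_i(p'))>0$.

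Each inequality involves the unknowns and parameters of only one component of $\Gamma$. Every test therefore splits into independent systems, to which Lemma 6.2 applies. □

**Corollary 6.1.** *Let $D$ be a fixed compass.*

1. *If its parameters are algebraic, then $\mathrm{JSP}_0(D)$ is in P, and the unrestricted JSP over RCC8 and $\mathrm{ERA}_D$ is NP-complete.*
2. *Each of these two problems is decidable if and only if all parameters are computable reals.*

*Proof.* The unrestricted problem contains $\mathrm{JSP}_0(D)$, and reduces to it by guessing basic refinements. It also contains the NP-hard satisfaction problem of RCC8. Signs in a fixed real number field can be computed in polynomial time, which gives item 1.

If $\mathrm{SIGN}(D)$ is decidable, bisection computes the parameters. Conversely, the rational polynomials vanishing at a tuple $\lambda$ form a fixed finitely generated ideal, in which membership is decidable. If $\lambda$ is computable, the sign of a nonzero value is found by approximation. □

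**Example 6.1.** The compass $\{x,y,z,x+y+z\}$ is not flat. No subalgebra is separable over it, yet $\mathrm{JSP}_0$ is in P.

**Example 6.2.** Combine ERA with a copy of itself rotated by $\varphi\in(0,\pi/2)$. This compass is flat, so Theorem 5.1 applies. With $e_1=x$ and $e_2=y\tan\varphi$, the other two axes are proportional to $e_1+e_2$ and $e_2-(\tan^2\varphi)e_1$. The only parameter other than 1 is $-\tan^2\varphi$. Hence $\mathrm{JSP}_0$ is in P if $\varphi$ is a rational multiple of $\pi$, and it is undecidable exactly when $\varphi$ is not computable.

Intermediate cases also occur. For a set $S$ of positive integers, let $\tan^2\varphi=\sum_{n\ge1}s_n4^{-n}$, where $s_n=2$ for $n\in S$ and $s_n=1$ otherwise. Then $n$ sign queries determine $s_n$. If $S$, written in unary, is decidable but not in P, then $\mathrm{JSP}_0$ is likewise decidable but not in P.

## 7 Related Work

BIPATH-CONSISTENCY is due to Gerevini and Renz [9]. Bi-closure, separation and the map $\tau$ come from Li and Cohn [14], who proved Theorem 5.1 for two orthogonal axes. Our proof follows their plan, with Lemmas 3.1 and 5.1 in place of the independence of the axes. Liu, Li and Renz [15] showed that the two-axis JSP is polynomial for basic networks, and Cohn, Li, Liu and Renz [7] gave a fuller account, including membership in NP. The construction in Appendix A adapts those of [13, 14], and the attention to forced contact points comes from [15]. Cohen-Solal, Niveau and Bouzid [6] give a general framework for the tractability of combined calculi.

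Other sets of axes have been studied without topology. The block algebra [3] uses $d$ independent axes, and the star calculi of Renz and Mitra [19] use arbitrary directions for points in the plane. Aichholzer et al. [1] realize prescribed projection orders of points along given directions by linear programming. They also show that the slopes start to matter at four directions. Lemma 6.1 is a strict-inequality variant of the classical von Staudt encoding of arithmetic.

Bounding polytopes with fixed normals are the $k$-DOPs of collision detection [11]. The special role of products of polygons and segments is familiar from the work of McMullen, Schneider and Shephard on monotypic polytopes [16]. Stroiński [20] studies the related question of closure under Minkowski addition. We claim no novelty for the geometry of Section 3.

The separate treatment of disequalities in Lemma 6.3 is standard; see Jonsson and Bäckström [10]. Lemma 6.2 combines the decomposition of Frank and Tardos [8] with Beling's algorithm for algebraic linear programs [5].

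## 8 Conclusion and Future Work

We have classified the pairs of a compass and an RCC8 subalgebra for which bipath-consistency separates topology from the coarse direction calculus. We have also determined the complexity of the conjunctive joint problem for each fixed compass, up to polynomial-time Turing equivalence. The first answer is combinatorial and the second arithmetical. In the plane, adding axes never destroys separation, but it can destroy decidability. In space, adding one diagonal axis to the usual three destroys separation and keeps the conjunctive problem polynomial.

Two restrictions of these results suggest further work. The networks of Lemma 6.1 leave most directional relations unspecified, and we have not proved a matching lower bound for complete basic networks. Also, our regions may be disconnected, as in [14]. Requiring connected plane regions would add planarity obstructions to the conditions of Theorem 4.1.

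## A Proof of Theorem 4.1

Given a solution, (R1) and (R2) are immediate. For (R3), choose $p_{i,f}\in a_i$ maximizing $f$, and $p_{ij}\in a_i\cap a_j$.

For the converse, say that $i,j$ are *in contact* if $\theta_{ij}\ne\mathbf{DC}$, and that they *overlap* if $\theta_{ij}\notin\{\mathbf{DC},\mathbf{EC}\}$. Path-consistency gives the following rules.

- (T1) The relation $\preceq$ is a preorder. Each of $i\preceq k\ll l$ and $i\ll k\preceq l$ implies $i\ll l$.
- (T2) Contact and overlap are inherited upwards along $\preceq$.
- (T3) If $i\ll k$ and $i$ is in contact with $j$, then $k$ overlaps $j$.

A *seed* consists of a location and a set of owners. We create the seeds $(p_{i,f},\{i\})$, and two seeds $(p_{ij},\{i\})$ and $(p_{ij},\{j\})$ for each **EC** pair. For each pair in (R2) we create a seed $(q_{ij},\{i,j\})$, where $q_{ij}\in M_i^\circ\cap M_j^\circ$ differs from all other locations. By (R3), any two owners of seeds at one location are in contact.

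At each seed, the directions that point into the interiors of its owners' polytopes form a nonempty open subset of the unit sphere. Since $d\ge2$, we can choose a small closed spherical cap in each of these sets so that the caps are pairwise disjoint. The *sector* of a seed consists of the segments of length $r$ that leave its location in the directions of its cap. Take $r>0$ so small that

- each sector lies in the polytopes of its owners;
- the closed balls of radius $2r$ about distinct locations are disjoint; and
- such a ball lies in $M_l$ whenever its centre lies in $M_l^\circ$.

Put

$$r_l=r\Big(1+\frac{|\{i:i\preceq l\}|}{n+1}\Big).$$

Then $r<r_l<2r$. Also $r_k\le r_l$ if $k\preceq l$, with strict inequality if $k\ll l$. Let $a_l$ be the union of the following *pieces*:

- the sector of each seed with an owner $i\preceq l$;
- the closed ball of radius $r_l$ about each seed with an owner $i\ll l$.

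This is a region. By (R1) it lies in $M_l$, and it contains every $p_{l,f}$. So $h_f(a_l)=h_{l,f}$. We check four equivalences, which together determine the RCC8 relations.

*$a_k\subseteq a_l$ iff $k\preceq l$.* If $k\preceq l$, then by (T1) every piece of $a_k$ lies in a piece of $a_l$. Otherwise $q_{kk}\in a_k\setminus a_l$.

*$a_k\subseteq a_l^\circ$ iff $k\ll l$.* If $k\ll l$, then by (T1) every piece of $a_k$ lies in the interior of a ball of $a_l$. Otherwise $a_l$ has at most a single sector at $q_{kk}$, so $q_{kk}\notin a_l^\circ$.

*$a_k\cap a_l\ne\varnothing$ iff $k,l$ are in contact.* An **EC** pair shares a location, a **PO** pair shares a sector, and inclusions were treated above. Conversely, intersecting pieces have the same location. Their owners are in contact, and (T2) applies.

*$a_k^\circ\cap a_l^\circ\ne\varnothing$ iff $k,l$ overlap.* Overlapping variables share a sector. Conversely, suppose the interiors intersect. The boundaries of the pieces are nowhere dense, so some piece of $a_k$ and some piece of $a_l$ have a common interior point. If both are sectors, they belong to the same seed. Its owners overlap, and (T2) applies. If one is a ball, say that of $a_k$, there are owners $i\ll k$ and $j\preceq l$ at the same location. These are in contact, so $k$ overlaps $l$ by (T3) and (T2). □

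## B Proof of Lemma 6.2

We use three published algorithms.

- **(A)** Given $\alpha\in\mathbb Q^M$ and a rational $0<\epsilon<1$, one can find in polynomial time an integer $1\le q\le2^{M^2}\epsilon^{-M}$ and a vector $v\in\mathbb Z^M$ with $\|q\alpha-v\|_\infty\le\epsilon$ [12, Proposition 1.39].
- **(B)** Given a solvable system of integer polynomial equations and inequalities in a fixed number of real variables, one can find a solution in time polynomial in its size and degree. The coordinates of the solution lie in one number field of polynomial degree [4, Chapter 13].
- **(C)** A linear program with real algebraic coefficients can be solved in time polynomial in its encoding size and the degree of a number field containing the coefficients [5].

The plan is to replace $\lambda$ by an algebraic tuple that the given system cannot distinguish from it.

*Reduction to minors.* By Motzkin's transposition theorem, the system is unsolvable iff some nonnegative linear dependency among its rows involves a strict row. Such a dependency is a sum of nonnegative dependencies supported on minimal dependent sets of rows, so it may be taken to be of that kind. By Cramer's rule, these sets and the signs of their coefficients are determined by the signs of the minors. Hence solvability depends only on the signs of the minors.

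Let $N$ be the number of rows and $H=N!$. Let $\mu(x)\in\mathbb R^M$ list the monomials of degree at most $N$ in $x\in\mathbb R^m$. Since $m$ is fixed, $M$ is polynomial in $N$. Every minor has the form $b\cdot\mu(\lambda)$ with $b\in\mathbb Z^M$ and $\|b\|_1\le H$.

*Fixing all these signs.* We follow [8]. Construct vectors $\mu_0=\mu,\mu_1,\dots$ of integer polynomials of degree at most $N$, stopping when $\mu_k(\lambda)=0$.

If $\mu_k(\lambda)\ne0$, use the oracle to find an entry of largest absolute value at $\lambda$. Let $s_k$ be that entry or its negative, so that $s_k(\lambda)>0$. Put $\epsilon=1/(3H)$. By bisection, approximate $\mu_k(\lambda)/s_k(\lambda)$ by a rational vector to within $2^{-M^2}\epsilon^{M+1}$. Apply (A) to this vector to obtain $q_k$ and $v_k$, and put

$$\mu_{k+1}=q_k\mu_k-s_kv_k.$$

Then $\|\mu_{k+1}(\lambda)\|_\infty\le2\epsilon s_k(\lambda)$, so the condition

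$$H\,\|\mu_{k+1}(x)\|_\infty<s_k(x)\tag{5}$$

holds at $x=\lambda$.

If an entry of $\mu_k(\lambda)$ is $0$ or $\pm s_k(\lambda)$, the same entry of $\mu_{k+1}(\lambda)/s_k(\lambda)$ is an integer of absolute value less than 1, and so is zero. The number of nonzero entries therefore decreases, and the process stops at some $K\le M$. The bound on $q_k$ and $v_k$ does not depend on $k$. Thus all coefficients and all oracle queries have polynomial size.

Now let $x$ be any point that satisfies (5) for all $k<K$ and has $\mu_K(x)=0$. For an integer vector $b$ with $\|b\|_1\le H$, we have

$$q_k\,b\cdot\mu_k(x)=s_k(x)\,b\cdot v_k+b\cdot\mu_{k+1}(x),\qquad|b\cdot\mu_{k+1}(x)|<s_k(x).$$

So $b\cdot\mu(x)$ has the sign of the first nonzero integer among $b\cdot v_0,\dots,b\cdot v_{K-1}$, and is zero if there is none. This sign does not depend on $x$.

*Solving the system.* The conditions on $x$ form a polynomial system in $m$ variables, and $\lambda$ is a solution. Use (B) to find an algebraic solution $\lambda'$. The given linear system is solvable at $\lambda$ iff it is solvable at $\lambda'$. By homogeneity, replace each condition "$>0$" by "$\ge1$", and apply (C) at $\lambda'$. □

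## References

[1] O. Aichholzer, T. Hackl, S. Lutteropp, T. Mchedlidze, A. Pilz, and B. Vogtenhuber. Monotone simultaneous embeddings of upward planar digraphs. *Journal of Graph Algorithms and Applications*, 19(1):87–110, 2015.

[2] J.F. Allen. Maintaining knowledge about temporal intervals. *Communications of the ACM*, 26:832–843, 1983.

[3] P. Balbiani, J.-F. Condotta, and L. Fariñas del Cerro. Tractability results in the block algebra. *Journal of Logic and Computation*, 12(5):885–909, 2002.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[5] P.A. Beling. Exact algorithms for linear programming over algebraic extensions. *Algorithmica*, 31(4):459–478, 2001.

[6] Q. Cohen-Solal, A. Niveau, and M. Bouzid. Deciding the satisfiability of combined qualitative constraint networks. arXiv:2602.08848, 2026.

[7] A.G. Cohn, S. Li, W. Liu, and J. Renz. Reasoning about topological and cardinal direction relations between 2-dimensional spatial objects. *Journal of Artificial Intelligence Research*, 51:493–532, 2014.

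[8] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7(1):49–65, 1987.

[9] A. Gerevini and J. Renz. Combining topological and size information for spatial reasoning. *Artificial Intelligence*, 137:1–42, 2002.

[10] P. Jonsson and C. Bäckström. A unifying approach to temporal constraint reasoning. *Artificial Intelligence*, 102(1):143–155, 1998.

[11] J.T. Klosowski, M. Held, J.S.B. Mitchell, H. Sowizral, and K. Zikan. Efficient collision detection using bounding volume hierarchies of $k$-DOPs. *IEEE Transactions on Visualization and Computer Graphics*, 4(1):21–36, 1998.

[12] A.K. Lenstra, H.W. Lenstra, and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[13] S. Li. On topological consistency and realization. *Constraints*, 11(1):31–51, 2006.

[14] S. Li and A.G. Cohn. Reasoning with topological and directional spatial information. arXiv:0909.0122, 2009.

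[15] W. Liu, S. Li, and J. Renz. Combining RCC-8 with qualitative direction calculi: Algorithms and complexity. In *Proceedings of IJCAI-09*, pages 854–859, 2009.

[16] P. McMullen, R. Schneider, and G.C. Shephard. Monotypic polytopes and their intersection properties. *Geometriae Dedicata*, 3:99–129, 1974.

[17] D.A. Randell, Z. Cui, and A.G. Cohn. A spatial logic based on regions and connection. In *Proceedings of KR-92*, pages 165–176, 1992.

[18] J. Renz. Maximal tractable fragments of the Region Connection Calculus: A complete analysis. In *Proceedings of IJCAI-99*, pages 448–454, 1999.

[19] J. Renz and D. Mitra. Qualitative direction calculi with arbitrary granularity. In *Proceedings of PRICAI-04*, pages 65–74, 2004.

[20] T. Stroiński. Classes of convex polyhedra closed under Minkowski addition. *Bulletin de la Société des Sciences et des Lettres de Łódź*, 67(2):43–60, 2017.
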